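\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VAL}{\mathrm{VAL}}
\newcommand{\eps}{\varepsilon}

\title{How Far One-Bit Referrals Extend:\\
Cobb--Douglas and CES Welfare under Decentralized Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Essaidi (2026) studies agencies that allocate divisible resources under
ex-ante supplies, each seeing one coordinate of an individual's baseline.
With Leontief utility, one bit per agency recovers the full-information
welfare $\OPT$ up to a factor $O(\log(1/\OPT))$, and
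$\log_2\log(1/\OPT)+O(1)$ bits recover a constant fraction. We ask how far
this extends when resources can partly replace one another, that is, over
weighted CES utilities with exponent $\rho\le1$. Our bounds are worst-case
over the number of agencies, the weights, the supplies and the population.
Protocols may use public coins.

The one-bit guarantee survives at every fixed exponent except one. For
$\rho<0$, one bit still loses only a logarithm. For $\rho>0$, silent
agencies lose only a constant. At $\rho=0$, which is Cobb--Douglas utility,
\textbf{the best one-bit protocol loses $\OPT^{-1/3}$}, up to a logarithmic
factor. No fixed alphabet removes this polynomial loss. With $k$ symbols
per agency it is, up to a constant factor,
\[
  (1/\OPT)^{(1+o(1))\frac{\ln k}{2k}},\qquad o(1)\to0\text{ as }k\to\infty .
\]
Constant-factor recovery at Cobb--Douglas therefore takes
$\log_2\log(1/\OPT)+\log_2\log\log(1/\OPT)\pm O(1)$ bits per agency. The
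lower bounds allow arbitrary messages and interaction within each agency's
worst-case budget. The matching protocols use one round of randomized
thresholds.
\end{abstract}

\section{Introduction}

Needs are seldom perfect complements. Good housing does not replace medical
care, but it can soften the effect of having too little. An individual's
welfare then depends on all of her deficits together, while each agency
still sees only the deficit that it is responsible for.

Essaidi~\cite{essaidi} gives a clean model of this split. An individual has
baseline $w\in[0,1]^m$. Agency $j$ observes $w_j$ and adds a top-up $x_j$,
subject to a supply constraint in expectation. Utility is the Leontief
function $\min_j(w_j+x_j)$. Without communication the loss can be of order
$1/\OPT$. One threshold bit per agency reduces it to $O(\log(1/\OPT))$, and
a dyadic ladder reduces it to a constant. Neither guarantee depends on $m$.

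Leontief utility is the most complementary member of the
constant-elasticity-of-substitution (CES) family~\cite{acms}, so one might
expect it to be the hardest to coordinate. However, a minimum is large
exactly when every coordinate clears a common threshold, and other
utilities lack this property. Our question is: \textbf{\emph{for which
degrees of complementarity does one bit per agency remain enough, and what
is lost when it does not?}}

\subsection{Results}

The table gives the worst-case ratio of $\OPT$ to the best protocol, over
instances with $\OPT\ge\eps$. Here $L=\ln(1/\eps)$, and $b$ bits correspond
to $2^b$ symbols.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Utility}&\textbf{Symbols}&\textbf{Worst-case loss}&\textbf{Source}\\
\midrule
Leontief&$2$&$O(L)$&\cite{essaidi}\\
CES, fixed $\rho<0$&$2$&between $\Omega(L/\log L)$ and $O(L)$
  &Theorem~\ref{thm:neg}\\
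Cobb--Douglas&$1$&$\Theta(1/\eps)$&Theorem~\ref{thm:silent}\\
Cobb--Douglas&$2$&between $\Omega(\eps^{-1/3})$ and $O(L\eps^{-1/3})$
  &Theorem~\ref{thm:third}\\
Cobb--Douglas&$k$&$\Theta(1)\cdot\eps^{-(1+o_k(1))(\ln k)/(2k)}$
  &Theorem~\ref{thm:k}\\
CES, fixed $0<\rho\le1$&$1$&at most $2^{1/\rho}$&Theorem~\ref{thm:silent}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{One bit suffices away from Cobb--Douglas.}
For each fixed $\rho<0$, randomized thresholds retain the logarithmic
guarantee. For $\rho>0$, no message is needed. The constants in both
statements are $e^{O(1/|\rho|)}$, and we show that this dependence cannot
be avoided as $\rho\to0$.

\paragraph{At Cobb--Douglas the one-bit exponent is one third.}
There are instances with equal weights and $\mathrm{poly}(L)$ agencies on
which every one-bit protocol has welfare $O(\OPT^{4/3})$. One population of
decoys forces each agency to use its bit as a veto. A second population
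exploits the fact that vetoes cannot add up many small deficits. A protocol
of random vetoes attains the same exponent on every instance.

\paragraph{Larger alphabets have exponent $(\ln k)/(2k)$.}
Under Cobb--Douglas utility, rounding errors in log-baselines accumulate
across agencies. We find the best rate of accumulation, including its
leading constant. It follows that constant-factor recovery needs
$\Theta(L\log L)$ symbols, whereas $O(L)$ suffice for Leontief utility.

\subsection{Positioning and scope}

The closest work is~\cite{essaidi}. We take from it the model, the use of
targets and decoys, and the idea of charging at half the optimal utility.
Its communication lower bounds are proved for threshold protocols on a
one-parameter family. It also mentions a companion result for unrestricted
transcripts with a scalar parameter. Our logarithmic lower bound for
$\rho<0$ is a routine variant of that family. The polynomial lower bounds
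are of a different kind, since they use many informed agencies at once.

Allocation with dispersed observations goes back to team
theory~\cite{groves,arrow}. Communication requirements of allocation
mechanisms are studied in~\cite{nisan,blumrosen}. Bedaywi et
al.~\cite{bedaywi} design short protocols for general common-interest
games, with additive rather than multiplicative guarantees.

At the core of our problem is a comparison of a distributed sum with a
threshold. Related tasks appear in decentralized
detection~\cite{tsitsiklis,pensia} and in the communication complexity of
sums~\cite{apon,viola}. Our regime has a fixed alphabet, any number of
players, and acceptance probabilities that may be polynomially small in
$\OPT$. Several tools are standard: the box structure of
transcripts~\cite{kn}, exponential clocks for estimating sums~\cite{cohen},
unbiased rounding~\cite{qsgd}, and nonuniform quantization~\cite{bennett}.
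A quantizer with square-root spacing near zero and logarithmic spacing
higher up, like ours, appears in~\cite{adler} for a different loss function.
We know of no earlier bounds for this allocation model beyond Leontief
utility.

\subsection{Organization}

Section~\ref{sec:model} defines the protocols and gives two reductions.
Sections~\ref{sec:silent}, \ref{sec:one} and~\ref{sec:k} treat no
communication, one bit and $k$ symbols. Section~\ref{sec:scope} lists the
limits of the results. All proofs are in Appendix~\ref{app}.

\section{Model and message accounting}\label{sec:model}

An instance consists of $m\ge2$ agencies, a public distribution $F$ of types
$w\in[0,1]^m$, supplies $q_j\ge0$, and weights $\alpha_j>0$ that sum to one.
For real $\rho\le1$, the utility of a final bundle $y\in[0,1]^m$ is
\[
 u_\rho(y)=\Bigl(\sum_j\alpha_jy_j^\rho\Bigr)^{1/\rho}\quad(\rho\ne0),
 \qquad u_0(y)=\prod_jy_j^{\alpha_j},
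\]
extended by continuity. These functions are concave and nondecreasing.
Leontief utility is the limit as $\rho\to-\infty$. We write $u$ when $\rho$
is clear. Top-ups $X$ are feasible if $0\le X_j\le1-w_j$ and
$\E X_j\le q_j$. Their welfare is $\E u(w+X)$, and $\OPT$ is its supremum
when $X$ may depend on all of $w$.

\subsection{Protocols}

Public coins, independent of the type and drawn afresh for each individual,
select a finite tree. At each internal node, one agency announces a symbol
that depends on its own coordinate, from an alphabet of size at least two.
The protocol has \emph{$k$ symbols} if, along every path, the product of the
alphabet sizes used by each single agency is at most $k$. Each top-up $X_j$
is a function of $w_j$, the leaf and the coins. Private coins can be included
among the public ones. For fixed coins, the types that reach a leaf form a
\emph{box} $\prod_jB_j$, where $B_j$ is the set of values consistent with
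agency $j$'s announcements.

Let $\VAL_k$ be the supremum of welfare over feasible $k$-symbol protocols.
Thus $\VAL_1$ allows no communication and $\VAL_2$ allows one bit per
agency. For $0<\eps\le1/2$ and $L=\ln(1/\eps)$, define
\[
 \Lambda_\rho(k,\eps)=
 \sup\bigl\{\OPT/\VAL_k:\ \text{instances with }\OPT\ge\eps\bigr\}.
\]
This is at least one and is nonincreasing in $k$.

Our communicating protocols have a more special form. The coins split each
agency's range into at most $k$ intervals, and the agencies report their
intervals simultaneously. A clearing rule then refuses service or announces
a level $\mu$. If it announces $\mu$, each agency raises its coordinate to a
public target determined by $\mu$ and the coins.

\subsection{Two reductions}

The upper bounds replace supplies by prices. A \emph{price vector} is a
vector $\lambda\in(0,\infty]^m$ with $\lambda_j=\infty$ exactly when
$q_j=0$. With $\infty\cdot0=0$, the \emph{surplus} of a type is
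\[
 \varphi(w)=\sup\{u(w+x)-\lambda\cdot x:\ 0\le x_j\le1-w_j\}\in[0,1].
\]

\begin{lemma}[Price reduction]\label{lem:price}
Fix an instance with $\OPT\ge\eps$, and let $\delta>0$. Suppose that for
every price vector there is a $k$-symbol protocol, possibly violating the
supplies but never using a resource of supply zero, such that
\begin{equation}\label{eq:payoff}
 \E_{\mathrm{coins}}\bigl[u(w+X)-\delta\lambda\cdot X\bigr]
 \ge\delta\bigl(\varphi(w)-3\eps/4\bigr)\qquad\text{for every }w.
\end{equation}
Then $\VAL_k\ge\delta\,\OPT/4$. This bound is approached by mixing these
protocols with the empty allocation.
\end{lemma}

The lower bounds pass through a simpler task.

\begin{definition}[Selection problem]
There are $n$ informants, a finitely supported distribution of
\emph{deficits} $z\in[0,\infty]^n$, and a quota $q\in(0,1)$. Write
$|z|=\sum_jz_j$. A selection is a random variable $x\in[0,1]$ with
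$\E x\le q$, and its value is $\E[xe^{-|z|}]$. Let $V$ be the best value
when $x$ may depend on $z$. Let $W_k$ be the best value when $x$ depends
only on the coins and the leaf of a $k$-symbol protocol in which informant
$j$ observes $z_j$.
\end{definition}

\begin{lemma}[Embedding]\label{lem:embed}
Given a selection problem and $m>n$, use Cobb--Douglas utility with equal
weights. Give informant $j$ baseline $e^{-mz_j}$ and supply zero. Give each
of the other $m-n$ agencies baseline $q$ and supply $q$. Then
\[
 \OPT\ge V,\qquad \VAL_k\le(2W_k)^{1-n/m}.
\]
In particular, if $W_k\le W$ and $m\ge n\ln(1/W)$, then $\VAL_k\le2eW$.
\end{lemma}

\section{The price of local information under substitution}
\label{sec:silent}

\begin{theorem}[No communication]\label{thm:silent}
For $0<\rho\le1$ we have $\Lambda_\rho(1,\eps)\le2^{1/\rho}$. For
Cobb--Douglas utility,
\[
 \frac1{2e\eps}\le\Lambda_0(1,\eps)\le\frac1\eps .
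\]
\end{theorem}

When $\rho>0$, baselines and top-ups contribute additively up to a constant
factor, so spreading each supply over the population is enough. When
$\rho=0$, one missing resource makes all the others worthless.

\section{One-bit referrals}\label{sec:one}

\begin{theorem}[Logarithmic recovery for $\rho<0$]\label{thm:neg}
For every $\rho<0$,
\[
 \Lambda_\rho(2,\eps)\le48\,e^{7/|\rho|}\,\lceil\log_2(8/\eps)\rceil .
\]
For fixed $\rho<0$, also $\Lambda_\rho(2,\eps)=\Omega(L/\ln L)$ as
$\eps\downarrow0$.
\end{theorem}

The agencies veto at random, so that an individual who would reach utility
$v$ at level $\mu$ escapes all vetoes with probability
$\exp(-(\mu/v)^{|\rho|}/|\rho|)$. For fixed $\rho$ this is a constant when
$v\approx\mu$, and it falls quickly when $v\ll\mu$. As $\rho\to0$ the
constant vanishes. The next theorem shows that no other use of the bit
repairs this.

\begin{theorem}[The one-bit exponent at Cobb--Douglas]\label{thm:third}
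There is an absolute constant $c>0$ such that
\[
 c\,\eps^{-1/3}\le\Lambda_0(2,\eps)\le
 64\,\lceil\log_2(2/\eps)\rceil\,\eps^{-1/3}.
\]
\end{theorem}

The lower bound uses three populations.

\begin{definition}[Veto family]\label{def:veto}
Fix an integer $D\ge2$, and put $n=D^6$, $\zeta=D^{-4}$ and $q=e^{-2D}$.
\begin{itemize}
\item \emph{Targets} have mass $q$. Their deficits are independent, equal to
$\zeta$ with probability $1/D$ and to $0$ otherwise.
\item \emph{Near decoys} have mass $1/2$. Each is the coordinatewise maximum
of two independent targets.
\item \emph{Null decoys} have mass $1/2-q$. Each is a target with one
uniformly chosen deficit replaced by $\infty$.
\end{itemize}
\end{definition}

A target is worth about $e^{-D}$ and a near decoy about $e^{-2D}$, so the
full-information value is about $e^{-3D}$. With one bit each, only one
transcript can rule out every infinite deficit. If that transcript contains
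a fraction $a$ of the targets, it contains at least a fraction $a^2$ of the
near decoys. The quota then limits the selected fraction of targets to
$O(\sqrt q)=O(e^{-D})$.

The matching protocol rests on the following certificate. For a level
$\mu\in(0,1]$, put
\begin{equation}\label{eq:package}
 \tau_j(\mu)=\min\{1,\alpha_j\mu/\lambda_j\},\qquad
 y_j^\mu=\max\{w_j,\tau_j(\mu)\},\qquad v_\mu=u_0(y^\mu).
\end{equation}

\begin{lemma}[Cobb--Douglas charging]\label{lem:charge}
The utility $v_\mu$ is nondecreasing in $\mu$, and
$\lambda\cdot(y^\mu-w)\le\mu$. If $\varphi(w)>\mu$, then $v_\mu>\mu$.
\end{lemma}

\section{Ladders with $k$ symbols}\label{sec:k}

\begin{theorem}[The $k$-symbol exponent at Cobb--Douglas]\label{thm:k}
There are an absolute constant $C$ and a sequence $\omega_k\to0$ such that,
for all $k\ge2$ and $0<\eps\le1/2$,
\[
 \left|\ln\Lambda_0(k,\eps)-\frac{L\ln k}{2k}\right|
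 \le\omega_k\frac{L\ln k}{k}+C .
\]
\end{theorem}

To see the source of the exponent, consider the deficits
$z_j=\alpha_j\ln(1/w_j)$. Those below one can be rounded without bias, and
their errors cancel. Those above $k\ln k$ are few enough to be guessed. In
between lies a logarithmic range of length about $\ln k$, which $k$ cells
cover with relative width about $(\ln k)/k$. On average a deficit lies half
a cell below the value that its report certifies, and deficits that matter
sum to at most about $L$.

The lower bound amplifies the rounding error of a single agency. Let
$Z\subset[0,\infty)$ be finite, let $\pi$ be a distribution on $Z$ with mean
$\bar z$, and let $s>0$. For $A\subseteq Z$, put
\[
 h(A)=\sum_{z\in A}\pi(z)\,e^{-s(\max A-z)},\qquad h(\emptyset)=0.
\]

\begin{lemma}[Amplification]\label{lem:amp}
Suppose that $\sum_ih(A_i)\le e^{-(1+s)\kappa}$ for every partition of $Z$
into at most $k$ parts. Let $n\ge1$ and suppose that
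\[
 D:=n\kappa-\frac{2\ln(n\bar z+2)}{1+s}>0 .
\]
Then there are a selection problem on $Z^n$ with quota
$q=e^{-D}|Z|^{-n}/2$, and a number $V_0>0$, such that
\[
 V\ge V_0,\qquad W_k\le9e^{-D}V_0,\qquad
 \ln(1/V_0)\le n(\bar z+\ln|Z|+\kappa)+3 .
\]
\end{lemma}

\begin{corollary}[Bits for constant-factor recovery]\label{cor:bits}
For every fixed $k$, the loss $\Lambda_0(k,\eps)$ is polynomial in $1/\eps$.
For $L\ge3$, using $\lceil\log_2(L\ln L)\rceil$ bits per agency bounds it by
an absolute constant. Conversely, for each fixed $A$, a loss of at most $A$
requires $\log_2(L\ln L)-O_A(1)$ bits as $\eps\downarrow0$.
\end{corollary}

The obstruction also affects exponents near zero. The next statement shows
that the factors $e^{O(1/|\rho|)}$ in Theorems~\ref{thm:silent}
and~\ref{thm:neg} are necessary.

\begin{corollary}[Near Cobb--Douglas]\label{cor:near}
There is an absolute constant $c>0$ such that, for every nonzero $\rho\le1$,
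\[
 \Lambda_\rho(2,\eps)\ge c\exp\bigl(c\min\{L,1/|\rho|\}\bigr).
\]
\end{corollary}

\section{Randomness, instance size, and scope}\label{sec:scope}

\begin{itemize}
\item \textbf{Public coins.} Our protocols use random thresholds and
agency-specific targets, whereas the thresholds of~\cite{essaidi} are common
and deterministic. We do not claim that deterministic thresholds attain our
upper bounds, or that the mixture in Lemma~\ref{lem:price} can be found
efficiently.
\item \textbf{Hard instances.} The polynomial lower bounds use correlated
coordinates, some zero supplies, and a growing number of agencies. That
number is $O(L^7)$ in Theorem~\ref{thm:third} and $O(L^2)$ in
Theorem~\ref{thm:k}.
\item \textbf{Message budgets.} The limit of $k$ symbols applies to each
agency in the worst case. Budgets on total or expected length are not
covered. Agencies are cooperative, and $F$ and the supplies are known.
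\end{itemize}

\section{Conclusion}\label{sec:conclusion}

The communication needed for allocation is not monotone in the degree of
complementarity. One bit per agency loses at most a logarithm at every fixed
CES exponent other than zero, and it loses a cube root at zero. We have
found the Cobb--Douglas exponent for one symbol, for two symbols, and
asymptotically for many. Its exact value for each $k\ge3$ remains open, as
does the logarithmic gap in Theorem~\ref{thm:third}.

\appendix
\section{Proofs}\label{app}

\paragraph{Conventions.}
We call the left side of \eqref{eq:payoff} the \emph{payoff}, and we call
$\lambda\cdot X$ the \emph{cost}. Refusing service gives nonnegative payoff.
Let $\mathcal M_N=\{2^{-1},\dots,2^{-N}\}$. If $2^{-N}<a\le1$, the largest
element of $\mathcal M_N$ strictly below $a$ is at least $a/2$.

We use three standard inequalities~\cite{blm}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $Y$ lies in an interval of length $B$,
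then $0\le\ln\E e^{\rho(Y-\E Y)}\le\rho^2B^2/8$.
\item \emph{Hoeffding's inequality.} A sum of $n$ independent variables in
$[0,\zeta]$ is at least $1$ below its mean with probability at most
$\exp(-2/(n\zeta^2))$.
\item \emph{Bernstein's inequality.} A sum of independent centered variables,
each bounded by $a$ in absolute value and with total variance at most $v$,
is at least $t$ with probability at most $\exp(-t^2/(2v+2at/3))$.
\end{itemize}

\subsection{Reductions}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Keep only the coordinates with $q_j>0$ in load and price vectors. Let
$\mathcal C$ be the set of pairs (expected loads $\ell$, welfare $S$) of
finite mixtures of the given protocols and the empty allocation. It is
convex and bounded, and the empty allocation satisfies $\ell<q$ strictly.
Lagrangian duality gives
\[
 \sup\{S:(\ell,S)\in\mathcal C,\ \ell\le q\}
 =\inf_{\nu\ge0}\ \sup_{(\ell,S)\in\mathcal C}\bigl[S-\nu\cdot(\ell-q)\bigr].
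\]
The inner supremum is Lipschitz in $\nu$, so we may restrict to strictly
positive $\nu$ and write $\nu=\delta\lambda$. By \eqref{eq:payoff}, the inner
supremum is at least $\delta(\E\varphi+\lambda\cdot q-3\eps/4)$. Every
feasible allocation has welfare at most $\E\varphi+\lambda\cdot q$. The
infimum is therefore at least $\delta(\OPT-3\eps/4)\ge\delta\,\OPT/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $\beta=1-n/m$, and call the last $m-n$ agencies suppliers. Given a
selection $x(z)$, let every supplier raise its coordinate to $\max\{q,x\}$.
This uses at most $\E x\le q$ and gives utility at least
$e^{-|z|}x^\beta\ge e^{-|z|}x$. Hence $\OPT\ge V$.

In a feasible protocol, informants give no top-up almost surely. Suppliers
have constant inputs, so their messages are determined by the coins and the
history and can be deleted. The average $\bar y$ of their final coordinates
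depends only on the coins and the leaf, and $\E\bar y\le2q$. Thus $\bar y/2$
is a selection. By the arithmetic--geometric mean inequality, utility is at
most $e^{-|z|}\bar y^\beta\le(e^{-|z|}\bar y)^\beta$. Jensen's inequality
bounds welfare by $(2W_k)^\beta$. Finally,
$(2W)^\beta\le2W\cdot W^{-n/m}\le2eW$ when $m\ge n\ln(1/W)$.
\end{proof}

\subsection{No communication}

\begin{proof}[Proof of Theorem~\ref{thm:silent}]
Let $0<\rho\le1$ and $\bar q_j=\min\{q_j,1\}$. For feasible $X$ we have
$u(w+X)^\rho\le u(w)^\rho+u(X)^\rho$. Hence
$u(w+X)\le2^{1/\rho-1}(u(w)+u(X))$, and concavity gives
\[
 \OPT\le2^{1/\rho-1}\bigl(\E u(w)+u(\bar q)\bigr).
\]
Raising each coordinate to $\max\{w_j,\bar q_j\}$ is local and feasible. Its
welfare is at least $\max\{\E u(w),u(\bar q)\}\ge2^{-1/\rho}\OPT$.

Now let $\rho=0$. For feasible $X$, put $Y=w+X$ and $y_j=\E[Y_j\mid w_j]$.
The top-ups $y_j-w_j$ are local and feasible. On the event
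$G=\{u(Y)>0\}$, every $y_j$ is almost surely positive, and
$u(Y)/u(y)\le\sum_j\alpha_jY_j/y_j$. Therefore $\E[u(Y)/u(y);G]\le1$. By
Cauchy--Schwarz,
\[
 (\E u(Y))^2\le\bigl(\E\sqrt{u(Y)}\bigr)^2
 \le\E u(y)\cdot\E[u(Y)/u(y);G]\le\E u(y).
\]
So $\VAL_1\ge\OPT^2$. For the lower bound, take one informant with $z=0$
with probability $\eps$ and $z=\infty$ otherwise, and take quota $\eps$.
Then $V=\eps$ and $W_1=\eps^2$. Apply Lemma~\ref{lem:embed}.
\end{proof}

\subsection{One bit for $\rho<0$}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Put $r=-\rho$ and fix a price vector. Define
\[
 \theta_j=\min\{1,(\alpha_j/\lambda_j)^{1/(1+r)}\},\qquad
 c_j=\alpha_j\theta_j^{-r},\qquad
 \sigma_j(\mu)=\alpha_j(\mu/w_j)^r ,
\]
allowing the value $\infty$. For finite $\lambda_j$ we have
$\lambda_j\theta_j\le c_j$, with equality if $\theta_j<1$. Service at level
$\mu$ raises coordinate $j$ to $\max\{w_j,\mu\theta_j\}$. It tops up exactly
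the set $J_\mu=\{j:\sigma_j(\mu)>c_j\}$. Put
\[
 C_\mu=\sum_{j\in J_\mu}c_j,\qquad Z_\mu=\sum_j\min\{\sigma_j(\mu),c_j\}.
\]
Both are nondecreasing in $\mu$, and $C_\mu\le Z_\mu$. Service gives utility
$\mu Z_\mu^{-1/r}$ at cost at most $\mu C_\mu$. Let
\[
 \ell(w)=\sup\{\mu\in(0,1]:C_\mu\le4,\ Z_\mu\le5\},\qquad\sup\emptyset=0.
\]

\paragraph{Half-utility charging.}
We claim that $\ell\ge\varphi/2$. Let $y=w+x$ satisfy
$U:=u(y)>\lambda\cdot x$. Then $\sum_j\alpha_j(U/y_j)^r=1$. For each $j$,
\[
 \min\{\sigma_j(U/2),c_j\}\le
 \alpha_j+\alpha_j(U/y_j)^r+2\lambda_jx_j/U .
\]
Indeed, if $w_j\ge y_j/2$, the middle term bounds $\sigma_j(U/2)$. Otherwise
$x_j>y_j/2$, so $\lambda_j$ is finite, and there are three cases. If
$\theta_j=1$, then $c_j=\alpha_j$. If $y_j\le U\theta_j$, the middle term
bounds $c_j$. In the remaining case,
$c_j=\lambda_j\theta_j\le\lambda_jy_j/U\le2\lambda_jx_j/U$. Summing gives
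$Z_{U/2}\le4$, so $\ell\ge U/2$. This proves the claim.

\paragraph{The protocol.}
Let $N=\lceil\log_2(8/\eps)\rceil$. The coins choose $\mu$ uniformly from
$\mathcal M_N$, and independent exponential variables $E_j$ of mean $r$.
Agency $j$ raises a flag if $\sigma_j(\mu)>\min\{c_j,E_j\}$, which is a
threshold test on $w_j$. A flag is a \emph{veto} if $E_j<c_j$. The clearing
rule serves at level $\mu$ if there is no veto and the $c_j$ of the flagged
agencies sum to at most $4$.

Agency $j$ vetoes exactly when $E_j<\min\{\sigma_j(\mu),c_j\}$. If nobody
vetoes, the flagged set is $J_\mu$. Given $\mu$, the probability of service
is therefore $e^{-Z_\mu/r}$ if $C_\mu\le4$, and zero otherwise.

\paragraph{Payoff.}
Suppose that $C_\mu\le4$ and $Z_\mu<\infty$. Put
$\mu'=\mu\max\{1,Z_\mu\}^{-1/r}$. Then $C_{\mu'}\le4$ and
\[
 Z_{\mu'}\le C_\mu+(\mu'/\mu)^r\sum_{j\notin J_\mu}\sigma_j(\mu)\le5 .
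\]
So $\ell\ge\mu'\ge\mu e^{-Z_\mu/r}$. At every level, the expected cost is
thus at most $4\ell$.

Let $\delta=e^{-7/r}/(12N)$. If $\ell>\eps/8$, some level lies in
$[\ell/2,\ell)$. It has $C_\mu\le4$ and $Z_\mu\le5$, so expected utility is
at least
\[
 \frac1N\,e^{-5/r}\,5^{-1/r}\,\frac\ell2\ge6\delta\ell .
\]
The payoff is then at least $2\delta\ell\ge\delta\varphi$. If
$\ell\le\eps/8$, the payoff is at least
$-4\delta\ell\ge\delta(\varphi-6\ell)\ge\delta(\varphi-3\eps/4)$.
Lemma~\ref{lem:price} gives the upper bound.

\paragraph{Lower bound.}
Take two agencies with equal weights, so that
$\min_jy_j\le u(y)\le2^{1/r}\min_jy_j$. Fix an integer $K\ge2$ and put
$p=K^{-K}$. For $0\le i<K$, type $(K^{-i},0)$ has mass $pK^i$. The remaining
mass is at $(0,0)$. The supplies are $(0,Kp)$, so $\OPT\ge Kp$.

For fixed coins, a one-bit protocol has at most two reachable leaves.
Consider one with mass $P$ and second top-up $x>0$. Its contribution to
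$\E\min\{w_1,x\}$ is at most $xP/K$ from types with $w_1<x/K$, at most $p$
from types with $x/K\le w_1<x$, and at most $x\Prob[w_1\ge x]\le2p$ from the
rest. Summing over leaves and averaging over coins gives
$\VAL_2\le2^{1/r}\cdot7p$. The largest $K$ with $K^{1-K}\ge\eps$ is
$\Theta(L/\ln L)$.
\end{proof}

\subsection{One bit at Cobb--Douglas}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Monotonicity is immediate, and the cost is at most
$\sum_j\alpha_j\mu=\mu$. Suppose that $v_\mu\le\mu$. If $v_\mu=0$, some $j$
has $w_j=0$ and $\lambda_j=\infty$, so $\varphi(w)=0$. Otherwise let
$y=w+x\in[0,1]^m$, where $x\ge0$ has finite cost. We have
\[
 y_j/y_j^\mu\le1+\lambda_jx_j/(\alpha_j\mu).
\]
This is clear if $\tau_j(\mu)=1$ or $\lambda_j=\infty$. In the other case it
follows from $y_j^\mu\ge w_j$ and $y_j^\mu\ge\alpha_j\mu/\lambda_j$. By the
arithmetic--geometric mean inequality,
$u(y)\le v_\mu\sum_j\alpha_jy_j/y_j^\mu\le\mu+\lambda\cdot x$. Hence
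$\varphi(w)\le\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
\emph{Upper bound.} Put $d=\eps^{1/3}$, $N=\lceil\log_2(2/\eps)\rceil$ and
$\delta=d/(16N)$. The coins choose $\mu$ uniformly from $\mathcal M_N$.
Write $\mu=d^t$ and put $s=\max\{0,2-t\}$, so that $st\le1$ and $s+t\ge2$.

Agency $j$ reports whether $(y_j^\mu)^{\alpha_js}\ge\xi_j$, where the $\xi_j$
are independent public uniform variables on $[0,1]$ and $0^0=1$. If all say
yes, the clearing rule serves the bundle $y^\mu$ of \eqref{eq:package} with
probability $d\mu^{-s}/4=d^{1-st}/4\le1$. Given $\mu$, the probability of
service is
\[
 \frac d4\Bigl(\frac{v_\mu}{\mu}\Bigr)^s .
\]
Service yields payoff at least $v_\mu-\delta\mu$. This is negative only if
$v_\mu<\delta\mu\le d\mu$. In that case the expected payoff is at least
\[
 -\frac d4\,d^s\,\delta\mu=-\frac\delta4\,d^{1+s+t}\ge-\frac{\delta\eps}4 .
\]
If $\varphi>\eps/2$, some level lies in $[\varphi/2,\varphi)$, and it has
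$v_\mu>\mu$ by Lemma~\ref{lem:charge}. This level contributes at least
$\frac1N\cdot\frac d4\cdot\frac\mu2\ge\delta\varphi$ to the payoff. So
\eqref{eq:payoff} holds for every type, and $\Lambda_0(2,\eps)\le4/\delta$.

\medskip\noindent
\emph{Lower bound.} Use Definition~\ref{def:veto}. The mean of $|z|$ is $D$
for targets and $2D-1$ for near decoys. Selecting each $z$ with its
conditional probability of being a target gives $V\ge qe^{-D}=e^{-3D}$, by
Jensen's inequality. In each of these two populations, Hoeffding's inequality
shows that $|z|$ is at least $1$ below its mean with probability at most
$e^{-2D^2}\le e^{-4D}$.

Let $x$ be a one-bit selection. Null decoys contribute nothing to its value.
Near decoys contribute at most $qe^{2-2D}+e^{-4D}$. Targets contribute at
most $q\bigl(e^{1-D}\E[x\mid\text{target}]+e^{-4D}\bigr)$. It suffices to
prove
\begin{equation}\label{eq:few}
 \E[x\mid\text{target}]=O(e^{-D}).
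\end{equation}

Fix the coins, and view each leaf as a box
$B=\prod_jB_j\subseteq\{0,\zeta,\infty\}^n$. Call it \emph{clear} if no
$B_j$ contains $\infty$. There is at most one clear leaf. Indeed, the paths
to two distinct leaves separate at the bit of some informant $j$. That is
the only time $j$ speaks on either path, so one of the two sets $B_j$
contains $\infty$.

If $\infty\in B_j$, then changing the $j$th deficit of a target in $B$ to
$\infty$ keeps it in $B$. Thus
$\Prob[B\mid\text{null}]\ge\Prob[B\mid\text{target}]/n$ for every leaf that
is not clear. Null decoys have mass at least $1/4$, so after averaging over
the coins,
\[
 \E[x;\text{not clear}\mid\text{target}]\le n\,\E[x\mid\text{null}]
 \le4nq=4D^6e^{-2D}.
\]

A box is closed under coordinatewise maxima, so
$\Prob[B\mid\text{near}]\ge\Prob[B\mid\text{target}]^2$. If $x$ takes the
value $x_B\in[0,1]$ on the clear leaf $B$, then
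\[
 \bigl(x_B\Prob[B\mid\text{target}]\bigr)^2\le x_B\Prob[B\mid\text{near}].
\]
Averaging over the coins and applying Jensen's inequality gives
\[
 \E[x;\text{clear}\mid\text{target}]\le\sqrt{\E[x\mid\text{near}]}
 \le\sqrt{2q}=\sqrt2\,e^{-D}.
\]
This proves \eqref{eq:few}, and hence $W_2=O(e^{-4D})$.

Lemma~\ref{lem:embed} now gives an instance with $O(D^7)$ agencies,
$\OPT\ge e^{-3D}$ and $\VAL_2=O(e^{-4D})$. Take $D=\lfloor L/3\rfloor$. If
$L<6$, the bound follows from $\Lambda_0\ge1$.
\end{proof}

\subsection{Lower bounds for $k$ symbols}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
\emph{A product inequality.} For $A\subseteq Z$ and real $a\ge1$, let
$H(A,a)$ be the maximum of $\sum_ih(A_i)$ over partitions of $A$ into at
most $a$ parts. Fix a protocol tree. Consider a node with box $\prod_jA_j$,
where informant $j$ has remaining budget $a_j$, that is, $k$ divided by the
product of the alphabet sizes that $j$ has used so far. We claim that
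\[
 \sum_{\text{leaves $B$ below the node}}\ \prod_jh(B_j)\le\prod_jH(A_j,a_j).
\]
This is clear at a leaf. If informant $j$ splits $A_j$ into $d$ parts
$A_{j,i}$, then $\sum_iH(A_{j,i},a_j/d)\le H(A_j,a_j)$, which gives the
inductive step.

Let $z^+=(\max B_j)_j$ be the top corner of the leaf that contains $z$. At
the root, the claim says that
\begin{equation}\label{eq:product}
 \E_{z\sim\pi^n}\,e^{-s(|z^+|-|z|)}\le e^{-(1+s)\kappa n}.
\end{equation}

\emph{The population.} By Markov's inequality,
$\pi^n(|z|<n\bar z+1)\ge1/(n\bar z+1)$. So some integer $T$ with
$0\le T\le n\bar z+1$ satisfies
\[
 \pi^n(T\le|z|<T+1)\ge(n\bar z+2)^{-2}.
\]
Targets have mass $q$ and follow $\pi^n$ conditioned on this event. Decoys
have mass $1-q$ and are uniform on
$\mathcal D=\{z\in Z^n:|z|\ge T+D\}$.

If a target reaches a leaf disjoint from $\mathcal D$, then
$|z^+|-|z|<D$. By \eqref{eq:product} and Markov's inequality, the fraction
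of targets that do so is at most
\[
 (n\bar z+2)^2\,e^{sD}\,e^{-(1+s)\kappa n}=e^{-D}.
\]
Since $e^{-D}<1$, this also shows that $\mathcal D$ is nonempty.

\emph{The values.} Selecting the targets gives $V\ge V_0:=qe^{-T-1}$, and
$\ln(1/V_0)\le n(\bar z+\ln|Z|+\kappa)+3$.

A leaf that meets $\mathcal D$ has mass at least
$(1-q)|Z|^{-n}\ge|Z|^{-n}/2=qe^{D}$. Targets form at most an $e^{-D}$
fraction of it, so the average of $e^{-|z|}$ on it is at most $2e^{-T-D}$.
By the quota, such leaves contribute at most $2qe^{-T-D}$ to any selection,
after averaging over the coins. The other leaves contribute at most
$qe^{-D}e^{-T}$. Hence $W_k\le3qe^{-T-D}\le9e^{-D}V_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:k}]
Let $k$ be large. Every $o(1)$ below depends on $k$ alone. Put
\[
 s=\ln k,\qquad a=\ln^2k,\qquad b=k/\ln^3k,\qquad
 R=\ln(b/a)=(1-o(1))\ln k .
\]
Let $Z=\{ae^{iR/k^2}:0\le i<k^2\}\subset[a,b]$, and let $\pi(z)$ be
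proportional to $1/z$. Then $\pi(z)z=\bar z/k^2$ for every $z\in Z$.

Partition $Z$ into at most $k$ parts $A_i$. Let $t(z)$ be the number of
larger points in the part $A$ containing $z$. Then
$\max A-z\ge z\,t(z)R/k^2$. Put $g(t)=1-\exp(-sbtR/k^2)$. Since $z\le b$ and
$1-e^{-y}$ is concave,
\[
 1-e^{-s(\max A-z)}\ge\frac zb\,g(t(z)).
\]
Each value of $t$ occurs at most $k$ times among the $k^2$ points, and $g$
is increasing. Therefore
\[
 1-\sum_ih(A_i)\ge\frac{\bar z}{bk^2}\cdot k\sum_{t=0}^{k-1}g(t)
 \ge\Bigl(1-\frac1{\ln k}\Bigr)\frac{s\bar zR(k-1)}{2k^2}.
\]
The last step uses $1-e^{-y}\ge y(1-y)$ and $sbtR/k^2\le1/\ln k$ for $t<k$.
So the hypothesis of Lemma~\ref{lem:amp} holds with
\[
 \kappa=(1-o(1))\,\bar z\,\frac{\ln k}{2k}\le1 .
\]

Take $n=\max\{0,\lfloor(L-3)/(\bar z+2\ln k+\kappa)\rfloor\}$. Since
$\bar z\ge\ln^2k$, we have $n\kappa\ge(1-o(1))L\ln k/(2k)-O(1)$. Also
\[
 \frac{2\ln(n\bar z+2)}{1+s}\le\frac{2\ln(L+2)}{\ln k}
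 \le2+\frac{2(L+2)}{k\ln k}.
\]
Thus $D\ge(1-o(1))L\ln k/(2k)-O(1)$. If $D\le0$, the desired bound follows
from $\Lambda_0\ge1$. Otherwise $n\ge1$, and Lemmas~\ref{lem:amp}
and~\ref{lem:embed} give an instance with $O(L^2)$ agencies,
$\OPT\ge V_0\ge\eps$ and $\OPT/\VAL_k\ge e^D/(18e)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Take $k=2$, $Z=\{0,2,4\}$, $\pi$ uniform on $\{0,2\}$, and $s=1$. In any
partition into at most two parts, one of the points $0$ and $2$ lies at
least $2$ below the maximum of its part. So Lemma~\ref{lem:amp} applies with
$\kappa=\frac12\ln\frac2{1+e^{-2}}=0.283\ldots$ and $D=n\kappa-\ln(n+2)$. It
gives $\ln(1/V_0)\le2.4n+3$.

Embed with $m=100n$. For $W=9e^{-D}V_0$ we have $\ln(1/W)\le2.7n+3$, and so
$\VAL_2\le2We^{0.027n+0.03}$. For all $n$ above an absolute constant, the
Cobb--Douglas loss is therefore at least $e^{n/4}$.

Every baseline in this instance is at least $e^{-400n}$. Apply Hoeffding's
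lemma to $\ln y_j$ with $j$ uniform. For every reachable bundle $y$,
\[
 |\ln u_\rho(y)-\ln u_0(y)|\le|\rho|(400n)^2/8 ,
\]
which is at most $n/50$ when $n\le10^{-6}/|\rho|$. Under $u_\rho$, the same
instance then has loss at least $e^{n/5}$ and $\OPT\ge e^{-3n}$, again for
$n$ above an absolute constant. Take
$n=\lfloor\min\{L/3,10^{-6}/|\rho|\}\rfloor$. If this $n$ is too small, use
$\Lambda_\rho\ge1$.
\end{proof}

\subsection{The $k$-symbol protocol}

Let $k$ be large, and put
\[
 M=\Bigl\lceil\frac k{\sqrt{\ln k}}\Bigr\rceil,\qquad B=k\ln k,\qquad
 \eta=\frac{\ln B}{k-M-4},\qquad
 \gamma=\frac{e^\eta-1}{\eta}-1=(1+o(1))\frac{\ln k}{2k}.
\]
We define a random map $Q:[0,\infty]\to[0,\infty]$, with all random choices
independent.
\begin{itemize}
\item Let $g_i=(i/M)^2$. For $1\le i\le M$, choose a cut uniformly in
$(g_{i-1},g_i)$. For $z\le1$, let $Q(z)=g_i$, where $i$ is the number of
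cuts below $z$.
\item Choose $U$ uniformly in $[0,1)$, and an integer $I\ge1$ with
$\Prob[I=i]=1/(i(i+1))$. For $z>1$, let $Q(z)$ be the least element that is
at least $z$ in the set
\[
 \{e^{\eta(i+U)}:0\le i\le k-M-4\}\cup\{I,\infty\}.
\]
\end{itemize}
The map $Q$ is nondecreasing and takes at most $(M+1)+(k-M-3)+2=k$ values.
Put $L'=\ln(4/\eps)\ge\ln8$, $t=6L'/M$ and $\Delta=\gamma L'+t+1$.

\begin{lemma}[Rounding]\label{lem:round}
Let $Q_1,\dots,Q_m$ be independent copies of $Q$, and let
$z\in[0,\infty]^m$.
\begin{enumerate}
\item If $0\le S\le\min\{|z|,2L'\}$, then
$\Prob[\sum_jQ_j(z_j)<S-t]\le e^{-2L'}$.
\item If $|z|\le L'$, then
$\Prob[\sum_jQ_j(z_j)\le|z|+\Delta]\ge e^{-\gamma L'}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a scalar $y\in[g_{i-1},g_i]$, the error $Q(y)-y$ has mean zero, absolute
value at most $2/M$, and variance $(y-g_{i-1})(g_i-y)$. This variance is at
most $y/M^2$ if $i=1$. If $i\ge2$, it is at most
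$(2i-1)^2/(4M^4)\le9y/(4M^2)$.

Suppose that $|z|\le2L'$, and let $Y=\sum_{j:z_j\le1}(Q_j(z_j)-z_j)$. Its
variance is at most $9L'/(2M^2)$. By Bernstein's inequality, each of the
events $Y\ge t$ and $Y\le-t$ has probability at most
$\exp(-36L'/17)\le e^{-2L'}$.

For part 1, decrease the coordinates of $z$ until $|z|=S$. This can only
decrease the rounded sum. Coordinates above one are rounded up, so the
stated event implies $Y<-t$.

For part 2, let $a$ be the sum of the coordinates in $(1,B]$, and let $b$ be
the sum of those above $B$. We bound three independent groups of errors.
\begin{itemize}
\item We have $Y\le t$ with probability at least $1/2$.
\item For $y\in(1,B]$, the first geometric grid point at or above $y$ is
distributed as $ye^{\eta U}$. Hence $Q(y)\ge y$ and $\E[Q(y)-y]\le\gamma y$.
By Markov's inequality, these errors sum to at most $\gamma a+1$ with
probability at least $1/(1+\gamma a)\ge e^{-\gamma a}$.
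\item For finite $y>B$, the event $I=\lceil y\rceil$ gives error at most
$1\le\gamma y$. Its probability is at least $(y+2)^{-2}\ge e^{-\gamma y}$,
because $2\ln(y+2)/y\le2\ln(B+2)/B\le\gamma$ for large $k$. So these errors
sum to at most $\gamma b$ with probability at least $e^{-\gamma b}$.
\end{itemize}
Since $a+b\le L'$, multiplying the three probabilities proves part 2.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:k}]
Let $k$ be large and fix a price vector. Put $z_j=\alpha_j\ln(1/w_j)$.
Agency $j$ reports $Q_j(z_j)$, where the maps $Q_j$ are part of the public
coins. With the notation of \eqref{eq:package}, define
\[
 z_j^\mu=\min\{z_j,\ \alpha_j\ln(1/\tau_j(\mu))\},
 \qquad\text{so that}\qquad|z^\mu|=\ln(1/v_\mu).
\]
Since $Q_j$ is nondecreasing, the clearing rule can compute $Q_j(z_j^\mu)$
for every $\mu$ from this one report.

Let $N=\lceil\log_2(2/\eps)\rceil$. Every $\mu\in\mathcal M_N$ has
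$\ln(1/\mu)\le L'$. Say that $\mu$ \emph{passes} if
\[
 \sum_jQ_j(z_j^\mu)\le\ln(1/\mu)+\Delta .
\]
The clearing rule serves $y^\mu$ at the highest passing level, and refuses
if there is none. Put $\delta=e^{-\Delta-t-1}/2$, and note that
$\delta\le e^{-\gamma L'}/8$.

Call a level \emph{wasteful} for $w$ if $v_\mu<2\delta\mu$. Then $|z^\mu|$
exceeds $S:=\ln(1/\mu)+\Delta+t+1$. For large $k$ we have
$\Delta+t+1=(\gamma+12/M)L'+2\le L'$, so $S\le2L'$. By part 1 of
Lemma~\ref{lem:round}, a wasteful level passes with probability at most
$e^{-2L'}=\eps^2/16$.

At a level that is not wasteful, $\delta$ times the cost is at most
$\delta\mu\le v_\mu/2$. Since the levels sum to less than one, the payoff is
at least
\[
 \tfrac12\,\E_{\mathrm{coins}}\,u(w+X)-\delta\eps^2/16 .
\]

Suppose that $\varphi>\eps/2$, and take a level
$\mu_0\in[\varphi/2,\varphi)$. Lemma~\ref{lem:charge} gives
$v_{\mu_0}>\mu_0$, so $|z^{\mu_0}|\le\ln(1/\mu_0)\le L'$. By part 2 of
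Lemma~\ref{lem:round}, this level passes with probability at least
$e^{-\gamma L'}/2$. When it does, the level served is at least $\mu_0$, and
utility is at least $\varphi/2$. Half the expected utility is therefore at
least $e^{-\gamma L'}\varphi/8\ge\delta\varphi$.

So \eqref{eq:payoff} holds for every type, and Lemma~\ref{lem:price} gives
\[
 \ln\Lambda_0(k,\eps)\le\ln(4/\delta)=(\gamma+12/M)L'+O(1)
 =(1+o(1))\frac{L\ln k}{2k}+O(1).
\]
For the finitely many remaining $k$, Theorem~\ref{thm:silent} gives
$0\le\ln\Lambda_0(k,\eps)\le L$, and we enlarge $\omega_k$ accordingly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Choose $k_0\ge3$ with $\omega_k\le1/4$ for all $k\ge k_0$. Given $k$, put
$k'=\max\{k,k_0\}$. By monotonicity and Theorem~\ref{thm:k},
\[
 L\ge\ln\Lambda_0(k,\eps)\ge\frac{L\ln k'}{4k'}-C .
\]
This proves the first claim. If the loss is at most $A$, it also gives
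$k'/\ln k'=\Omega_A(L)$. Hence $k=\Omega_A(L\ln L)$ for large $L$. Finally,
if $L\ge3$ and $k\ge L\ln L$, then $L\ln k/k\le2$. The sequence $\omega_k$
is bounded, so Theorem~\ref{thm:k} bounds the loss by an absolute constant.
\end{proof}

\end{document}
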